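# DOMINANT TRIPLETS, ONE VARIABLE AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený's closure procedure computes the dominant triplets of the semi-graphoid generated by a list of conditional independence statements over a finite set of variables. A short self-contained proof of this theorem is given. When triplets are written as words in four letters, both dominance and contraction act letter by letter. Soundness and completeness of the procedure then reduce together to the case of one variable, which is a single table. Changing two cells of the table proves the graphoid version.

*AMS classification:* 68T30, 62H05.
*Keywords:* semi-graphoid, graphoid, dominant triplet, closure procedure.

## 1 INTRODUCTION

A semi-graphoid is determined by its dominant triplets. Can these be computed from a generating set without listing the whole semi-graphoid? Studený [8, Theorem 1] showed that they can, by iterating a binary operation $\star$. His proof rests on two separate calculations with sets. For soundness, he exhibits premises below $u$ and $v$ whose contraction is $u\star v$. For completeness, he needs that every contraction of premises below $u$ and $v$ is dominated by $u\star v$; this verification is left to the reader.

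Dominance and the formula for $u\star v$ go back to [6, 7]. De Waal and van der Gaag [2] single out the same two properties and draw $u\star v$ on a grid of sixteen squares, referring to [8] for the proofs. Baioletti, Busanello and Vantaggi [1] develop generalized contraction and intersection rules which select a greatest conclusion. The algorithm is refined in [3, 4]. The encoding of a triplet by a four-valued tuple is also known, see [5].

Thus neither the theorem nor the statement of Lemma 2 below is new. The contribution is the proof of that lemma: the set of *all* conclusions obtainable from below $u$ and $v$ is a Cartesian product over the variables. Its greatest element can therefore be read off one variable at a time, and this replaces both calculations.

The second section fixes the notation. The third section contains the proof, the graphoid version and, for completeness, the theorem of [8] on generators of least cardinality. The fourth section compares the proofs. No result from the literature is used.

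## 2 BASIC CONCEPTS

### 2.1 Structural models

**CONVENTION 1** Throughout, $N$ is a finite non-empty set of variables. Inclusion $\subset$ need not be strict, and $UV$ abbreviates $U\cup V$ for $U,V\subset N$.

**DEFINITION 1** A *word* is a triple $\langle A,B|C\rangle$ of pairwise disjoint subsets of $N$. It is a *triplet* if $A\ne\emptyset\ne B$. The set of triplets is $\mathcal T(N)$, and $sym\langle A,B|C\rangle=\langle B,A|C\rangle$. A *semi-graphoid* is a subset of $\mathcal T(N)$ closed under the first four of the following rules on triplets. A *graphoid* is closed under all five.

1. symmetry: $\langle X,Y|Z\rangle\to\langle Y,X|Z\rangle$,
2. decomposition: $\langle X,YW|Z\rangle\to\langle X,Y|Z\rangle$,
3. weak union: $\langle X,YW|Z\rangle\to\langle X,Y|WZ\rangle$,
4. contraction: $\langle X,Y|Z\rangle\ \&\ \langle X,W|YZ\rangle\to\langle X,YW|Z\rangle$,
5. intersection: $\langle X,Y|WZ\rangle\ \&\ \langle X,W|YZ\rangle\to\langle X,YW|Z\rangle$.

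The least semi-graphoid and the least graphoid containing $\mathcal M\subset\mathcal T(N)$ are denoted by $sem(\mathcal M)$ and $gra(\mathcal M)$.

### 2.2 Dominance

**DEFINITION 2** For words, write $\langle X,Y|Z\rangle\prec\langle A,B|C\rangle$ if $X\subset A$, $Y\subset B$ and $C\subset Z\subset ABC$. The second word then *dominates* the first. For $\mathcal M\subset\mathcal T(N)$, let ${\downarrow}\mathcal M$ be the set of triplets dominated by an element of $\mathcal M$. Let $\max\mathcal M$ be the set of maximal elements of $\mathcal M$, called its *dominant triplets*.

We spell the word $\langle A,B|C\rangle$ by giving each variable the letter $\mathsf a$, $\mathsf b$, $\mathsf c$ or $\mathsf o$, according as it lies in $A$, in $B$, in $C$ or outside $ABC$. Then $t\prec u$ says that $t$ arises from $u$ by replacing some letters $\mathsf a,\mathsf b$ with $\mathsf c$ or $\mathsf o$. So $\prec$ is the letterwise partial order in which

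$$\text{each of }\mathsf c,\mathsf o\text{ lies below each of }\mathsf a,\mathsf b,$$

and no other distinct letters are comparable. It is preserved by $sym$, and a word dominating a triplet is a triplet. As in every finite partially ordered set, ${\downarrow}\max\mathcal M={\downarrow}\mathcal M$ and $\max{\downarrow}\mathcal M=\max\mathcal M$.

**LEMMA 1** A set $\mathcal I\subset\mathcal T(N)$ is a semi-graphoid iff $\mathcal I={\downarrow}\mathcal I$ and $\mathcal I$ is closed under symmetry and contraction.

**Proof:** Decomposition and weak union say exactly that letters $\mathsf b$ may be replaced with $\mathsf o$ and with $\mathsf c$, as long as some $\mathsf b$ remains. Under symmetry the same then holds for $\mathsf a$. □

## 3 DOMINANT TRIPLETS

### 3.1 Semi-graphoid closure

**DEFINITION 3** ([8]) For triplets $u=\langle A,B|C\rangle$ and $v=\langle I,J|K\rangle$ put

$$u\star v=\langle\,A\cap I,\ (J\setminus C)\cup(B\cap IJK)\mid C\cup(A\cap K)\,\rangle. \tag{1}$$

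This is *defined* if $C\subset IJK$, $K\subset ABC$ and the first two components in (1) are non-empty.

Let us regard contraction as a partial product of words:

$$\langle X,Y|Z\rangle\cdot\langle X,W|YZ\rangle=\langle X,YW|Z\rangle, \tag{2}$$

where $X,Y,W,Z$ are pairwise disjoint and may be empty. A variable lies in $X$, $Y$, $W$, $Z$ or in none of them. Hence $t\cdot w=r$ holds iff, at every variable, the letters of $t,w,r$ satisfy one of the five corresponding equations

$$\mathsf a\cdot\mathsf a=\mathsf a,\qquad \mathsf b\cdot\mathsf c=\mathsf b,\qquad \mathsf o\cdot\mathsf b=\mathsf b,\qquad \mathsf c\cdot\mathsf c=\mathsf c,\qquad \mathsf o\cdot\mathsf o=\mathsf o. \tag{3}$$

**LEMMA 2** Let $u,v\in\mathcal T(N)$, and let $\mathcal R$ be the set of all products $t\cdot w$ of words $t\prec u$ and $w\prec v$. Then $\mathcal R$ contains a triplet iff $u\star v$ is defined. In that case $u\star v$ is the greatest element of $\mathcal R$.

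**Proof:** Suppose a variable has the letter $p$ in $u$ and the letter $q$ in $v$. The cell in row $p$ and column $q$ below lists the results of those equations (3) whose first factor is at most $p$ and whose second factor is at most $q$.

| | $\mathsf a$ (in $I$) | $\mathsf b$ (in $J$) | $\mathsf c$ (in $K$) | $\mathsf o$ |
|---|---|---|---|---|
| $\mathsf a$ (in $A$) | **a**, c, o | **b**, c, o | **c** | **o** |
| $\mathsf b$ (in $B$) | **b**, c, o | **b**, c, o | **b**, c | **o** |
| $\mathsf c$ (in $C$) | **c** | **c** | **c** | none |
| $\mathsf o$ | **o** | **b**, o | none | **o** |

Both the order and the product are letterwise, so $\mathcal R$ is the Cartesian product of the cells of the individual variables. It is non-empty iff no variable falls in an empty cell, that is, iff $C\subset IJK$ and $K\subset ABC$.

Every non-empty cell has a greatest letter, printed in bold. So a non-empty $\mathcal R$ has a greatest word. By the table, this word has $\mathsf a$ on $A\cap I$, $\mathsf b$ on $(J\setminus C)\cup(B\cap IJK)$, $\mathsf c$ on $C\cup(A\cap K)$ and $\mathsf o$ elsewhere. It is therefore the word (1). Finally, $\mathcal R$ contains a triplet iff this greatest word is one. □

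**SEMI-GRAPHOID CLOSURE PROCEDURE** ([8]) Start with a list $\mathcal M_0=\mathcal M\subset\mathcal T(N)$. Obtain $\mathcal M_{i+1}$ from $\mathcal M_i$ in three steps.

1. Adjoin $sym(u)$ for all $u$ in the list.
2. Adjoin $u\star v$ for all $u,v$ in the list for which it is defined.
3. Keep only the dominant triplets of the list.

Stop as soon as $\mathcal M_{i+1}=\mathcal M_i$.

**THEOREM 1** ([8, Theorem 1]) For every finite non-empty $N$ and every $\mathcal M\subset\mathcal T(N)$, the procedure stops after finitely many iterations, and its final list is $\max sem(\mathcal M)$.

**Proof:** We follow the effect of each step on ${\downarrow}\mathcal L$, where $\mathcal L$ is the list before that step.

Step 1 adds the symmetric images of the elements of ${\downarrow}\mathcal L$.

Step 2 adds exactly the conclusions of contractions with premises in ${\downarrow}\mathcal L$, together with the triplets they dominate. Indeed, by Lemma 2 every such conclusion lies below some $u\star v$ with $u,v\in\mathcal L$. Conversely, by the same lemma, $u\star v$ is a product (2) of words below $u$ and $v$. If $Y\ne\emptyset\ne W$, it is such a conclusion. Otherwise it equals one of its factors and lies in ${\downarrow}\mathcal L$ already.

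Step 3 leaves ${\downarrow}\mathcal L$ unchanged.

Hence the sets $\mathcal I_i={\downarrow}\mathcal M_i$ increase, contain $\mathcal M$, and by Lemma 1 stay inside $sem(\mathcal M)$. By finiteness they are eventually constant. Since $\mathcal M_i=\max\mathcal I_i$ for $i\ge1$, the procedure stops.

When $\mathcal M_{j+1}=\mathcal M_j$, neither symmetry nor contraction has added anything to $\mathcal I_j$. By Lemma 1, $\mathcal I_j$ is a semi-graphoid. So $\mathcal I_{j+1}=\mathcal I_j=sem(\mathcal M)$ and $\mathcal M_{j+1}=\max sem(\mathcal M)$. □

One may also let step 2 reuse the triplets it has just produced. It then adds at least the triplets described above and only derivable ones, which is all that the last two paragraphs of the proof need.

### 3.2 Graphoid closure

For graphoids, [8] proposes without proof the further operation

$$u\circ v=\langle\,A\cap I,\ (J\cap ABC)\cup(B\cap IJK)\mid (C\cap IK)\cup(K\cap AC)\,\rangle.$$

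It is defined if $C\subset IJK$, $K\subset ABC$ and its first two components are non-empty. The graphoid case is studied in detail in [1].

**COROLLARY 1** Suppose that step 2 also adjoins $u\circ v$ whenever it is defined. Then, for every $\mathcal M\subset\mathcal T(N)$, the procedure stops with the list $\max gra(\mathcal M)$.

**Proof:** Intersection is the letterwise product given by (3) with $\mathsf c\cdot\mathsf b=\mathsf b$ in place of $\mathsf o\cdot\mathsf b=\mathsf b$. The only change in the table is that the letter $\mathsf b$ moves from the cell $(\mathsf o,\mathsf b)$ to the cell $(\mathsf c,\mathsf b)$. Each non-empty cell still has a greatest letter, and these letters now spell $u\circ v$. So Lemma 2 holds for this product and $\circ$.

A product with $Y$ or $W$ empty again equals one of its factors. The proof of Theorem 1 therefore applies, with step 2 performing both contraction and intersection. □

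### 3.3 Complexity calculation

The second theorem of [8] does not depend on the procedure. The replacement argument below is Studený's.

**DEFINITION 4** A *closure operation* is an extensive, isotone and idempotent map $cl$ on subsets of $\mathcal T(N)$. A set $\mathcal I$ is *closed* if $cl(\mathcal I)=\mathcal I$. A *generator* of $\mathcal I$ is a set $\mathcal G$ with $cl(\mathcal G)=\mathcal I$.

**THEOREM 2** ([8, Theorem 2]) Let $cl$ be a closure operation all of whose closed sets are semi-graphoids. Then every closed set $\mathcal I$ has a generator of least cardinality which is contained in $\max\mathcal I$.

**Proof:** Take a generator $\mathcal G$ of least cardinality, and replace each of its elements with a dominant triplet of $\mathcal I$ above it. The resulting set $\mathcal B\subset\max\mathcal I$ has at most as many elements. Since $cl(\mathcal B)$ is a semi-graphoid, Lemma 1 gives $\mathcal G\subset{\downarrow}\mathcal B\subset cl(\mathcal B)$. Hence $\mathcal I=cl(\mathcal G)\subset cl(\mathcal B)\subset\mathcal I$. □

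## 4 CONCLUSIONS

The increasing sets ${\downarrow}\mathcal M_i$ are used here as in [8]. The simplification lies in the treatment of $\star$, which carries the content of Theorem 1. Written out in full, the earlier argument has to:

- find two auxiliary premises, check that $u$ and $v$ dominate them, and compute their contraction;
- derive the conditions under which $u\star v$ is defined from an arbitrary contraction below $u$ and $v$;
- verify the four inclusions saying that $u\star v$ dominates its conclusion.

All three tasks are settled at once by the table, which is generated from the five equations (3). The formula for $\star$ and its domain need not be known beforehand, since both come out of the proof. The same is true of $\circ$.

This comparison is with the proof in [8], on which [2] relies. I know of no earlier proof by reduction to one variable, but I have not been able to compare with the full texts of [1, 3, 4].
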